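# On the exact convergence of conditional ε-subgradient methods with non-vanishing errors in discrete linear subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilinear saddle-point problems in which one variable ranges over a polyhedron in $\mathbb R^n$ and the other over the convex hull of a finite set, as in the Lagrangian relaxation of an integer program. We show that if a conditional ε-subgradient method takes its subproblem solutions from the finite set, then their errors need not vanish. Below a positive tolerance, and for sufficiently short steps with a divergent sum, the averaged solutions approach the exact optimal set. The rate is $O(1/t)$ for a constant step length.

For integer data of size $\Delta$, in a sense defined below, every error smaller than $n^{n/2}(n+1)^{-(n+1)/2}\Delta^{-n}$ is tolerated. For each $n$ this bound, including its constant, is asymptotically best possible as $\Delta\to\infty$. For networks with $n$ nodes and integer costs the threshold is exactly $1/n$. The proofs use a monotone rounding map, through which the inexact method becomes an exact, finitely convergent descent method of proximal type.

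*Keywords:* Lagrangian relaxation; Subgradient optimization; Inexact subproblems; Primal recovery; Integer programming

## 1. Introduction

Let $S\subset\mathbb R^m$ be a non-empty finite set, let $Y:=\operatorname{conv}S$, and let $X\subseteq\mathbb R^n$ be a non-empty polyhedron. Put
$$\mathscr L(x,y):=c^{\mathrm T}y+x^{\mathrm T}g(y),\qquad g(y):=b-By .$$
We seek $(x^*,y^*)\in X\times Y$ such that
$$\mathscr L(x^*,y)\le \mathscr L(x^*,y^*)\le \mathscr L(x,y^*),\qquad (x,y)\in X\times Y. \tag{SP}$$
We assume that a solution exists, and write $X^*\times Y^*$ for the solution set and $v^*$ for the saddle value. Thus $X^*$ is the set of minimizers over $X$ of
$$f(x):=\max_{y\in S}\mathscr L(x,y). \tag{1}$$
Let $Y(x)$ be the set of maximizers of $\mathscr L(x,\cdot)$ over $Y$. A point $y$ is *ε-optimal* at $x$ if $\mathscr L(x,y)\ge f(x)-\varepsilon$.

The conditional ε-subgradient method of Larsson, Patriksson and Strömberg [13] starts at $x^0\in X$. In iteration $t$ it takes an $\varepsilon_t$-optimal solution $y^t$ at $x^t$, an element $\nu^t$ of the normal cone $N_X(x^t)$, and a step length $\alpha_t>0$. It then sets
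$$x^{t+1/2}:=x^t-\alpha_t\big(g(y^t)+\nu^t\big),\qquad x^{t+1}:=\operatorname{proj}(x^{t+1/2},X). \tag{2}$$
The other component of the saddle-point is estimated by
$$\hat y^t:=A_t^{-1}\sum_{s=0}^{t-1}\alpha_sy^s,\qquad A_t:=\sum_{s=0}^{t-1}\alpha_s. \tag{3}$$

The analysis of $\{\hat y^t\}$ in [13] covers general convex–concave functions. Among its conditions are $\varepsilon_t\to0$, $\sum\alpha_t\varepsilon_t<\infty$ and $\sum\alpha_t^2<\infty$. Its authors single out integer programming as an application, and note that the first condition may be impractical there. A heuristic for an integer subproblem, however, returns a point of $S$, not an arbitrary point of $Y$. We therefore ask:

*How large an error may such a heuristic commit in every iteration, if $\hat y^t$ is still to approach $Y^*$?*

To state the answer, fix for each $y\in S$ a *neighbourhood* $\mathcal N(y)\subseteq S$. We require it to be exact: for every $x$, if no $y'\in\mathcal N(y)$ has $\mathscr L(x,y')>\mathscr L(x,y)$, then $y\in Y(x)$. The choice $\mathcal N(y)=S$ is always available. We call $y\in S$ *locally ε-optimal* at $x$ if
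$$\mathscr L(x,y')-\mathscr L(x,y)\le\varepsilon,\qquad y'\in\mathcal N(y).$$
Every ε-optimal point of $S$ has this property.

Let $\mathcal H$ be the finite family of affine functions consisting of

- the differences $\mathscr L(\cdot,y')-\mathscr L(\cdot,y)$, for $y\in S$ and $y'\in\mathcal N(y)$, and
- the functions in a fixed system of inequalities $h(x)\le0$ describing $X$.

We write its members as $h(x)=a^{\mathrm T}x-\beta$, and fix $\Delta\ge1$ such that $\|a\|\le\Delta$ for all of them. The problem is *Δ-integral* if every pair $(a,\beta)$ is integer. It is of *network type* if $n\ge 2$ and every member has the form $x_i-x_j-\beta$ with $\beta\in\mathbb Z$.

**Example 1** (*integer programs and network flows*). Suppose that $c^{\mathrm T}y$ is to be maximized over $y\in S\subset\mathbb Z^m$ subject to $By\le b$ or $By=b$, with $B$ and $c$ integer. Relaxing these constraints gives (SP) with $X=\mathbb R^n_+$ or $X=\mathbb R^n$, and $Y^*$ is the optimal set of the convexified program. The problem is Δ-integral if $\|B(y'-y)\|\le\Delta$ for all neighbours $y,y'$.

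Now let $B$ be a node–arc incidence matrix, let $X=\mathbb R^n$, and let $S$ consist of the integer arc flows between given integer bounds. If neighbours differ by one unit on one arc, the problem is of network type.

Define
$$\tau_n(\Delta):=\frac{n^{n/2}}{(n+1)^{(n+1)/2}\,\Delta^{n}} . \tag{4}$$
Let $y^t\in S$ be locally $\varepsilon_t$-optimal at $x^t$, and let $A_t\to\infty$. We prove that
$$\operatorname{dist}(\hat y^t,Y^*)=O(1/A_t)$$
whenever $\varepsilon_t+\Delta\|x^{t+1}-x^t\|<\tau$ for all large $t$. Here $\tau>0$ depends only on the problem. One may take $\tau=\tau_n(\Delta)$ for Δ-integral problems, and $\tau=1/n$ for problems of network type (Corollary 14). The first value is asymptotically sharp for fixed $n$ as $\Delta\to\infty$, and the second is sharp (Theorem 17). No uniqueness or non-degeneracy is assumed.

Under these conditions $\{x^t\}$ need not approach $X^*$. For instance, if $X=\mathbb R$, $S=\{-1,0,1\}$ and $\mathscr L(x,y)=xy$, the method may remain at $x=\varepsilon$ for ever. We therefore cannot derive the convergence of the averages from that of the iterates, as is done in [13]. We construct instead one map $T$ such that each $y^t$ solves the subproblem *exactly* at $T(x^{t+1})$. This map is not needed to compute $\hat y^t$.

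Throughout, norms, distances and projections are Euclidean. The unit vectors are denoted by $e_i$, and $\mathbf 1$ is their sum. Section 2 constructs $T$. Section 3 applies it to (2) and (3), and proves that the tolerances are sharp.

## 2. Monotone roundings

In this section $\mathcal H$ may be any finite family of affine functions on $\mathbb R^n$.

**Definition 2** (*monotone rounding*). A map $T:\mathbb R^n\to\mathbb R^n$ is a *monotone rounding* for $\mathcal H$, with *tolerance* $\tau>0$ and *radius* $\rho$, if there is a convex function $V$ such that the following hold for all $x$ and $x'$.

- **(R1)** $\|T(x)-x\|\le\rho$, $\;T(x)\in\partial V(x)$, and $0\le 2V(x)-\|x\|^2\le\rho^2$.
- **(R2)** $(T(x)-T(x'))^{\mathrm T}(x-x')>0$ whenever $T(x)\ne T(x')$.
- **(R3)** For each $h\in\mathcal H$, either $h(T(x))=0$ or $|h(T(x))|\ge\tau+|h(x)-h(T(x))|$.

Property (R3) rules out $0<|h(T(x))|<\tau$. It also gives the implications
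$$h(x)<\tau\ \Rightarrow\ h(T(x))\le0,\qquad |h(x)|<\tau\ \Rightarrow\ h(T(x))=0. \tag{5}$$

Our roundings project $x$ onto an affine subspace, selected as follows.

**Lemma 3** (selection of a subspace). *Let $\mathcal F$ be a totally ordered family of affine subspaces, only finitely many of which meet any bounded set. Let numbers $r_F\in[0,\rho]$ be given such that every $x$ satisfies $\operatorname{dist}(x,F)\le r_F$ for some $F\in\mathcal F$. Let $F(x)$ be the first maximizer of $r_F^2-\operatorname{dist}(x,F)^2$, and put*
$$T(x):=\operatorname{proj}(x,F(x)).$$
*Then* (R1) *and* (R2) *hold, and $\|T(x)-x\|\le r_{F(x)}$.*

**Proof.** Some $F$ gives a non-negative value, and only finitely many do. Hence $F(x)$ is well defined, and $\|T(x)-x\|\le r_{F(x)}$.

To each pair $\pi=(F,z)$ with $z\in F\in\mathcal F$, associate the affine function
$$\ell_\pi(x):=z^{\mathrm T}x-\tfrac12\|z\|^2+\tfrac12r_F^2=\tfrac12\big(\|x\|^2+r_F^2-\|x-z\|^2\big).$$
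Let $V:=\sup_\pi\ell_\pi$. At $x$ the supremum is attained by the pair $(F(x),T(x))$, and (R1) follows.

Let $\pi$ and $\pi'$ be the pairs selected at $x$ and $x'$. Then
$$(T(x)-T(x'))^{\mathrm T}(x-x')=[\ell_\pi(x)-\ell_{\pi'}(x)]+[\ell_{\pi'}(x')-\ell_\pi(x')],$$
and both brackets are non-negative. If their sum is zero, both pairs are maximizers at both points. The rule for ties then gives $F(x)=F(x')$, and $T(x')$ is a point of this subspace nearest to $x$. Hence $T(x')=T(x)$, which proves (R2). □

### 2.1. Real data

A *flat* is a non-empty intersection of zero sets of members of $\mathcal H$. The space $\mathbb R^n$ counts as a flat.

Given a flat $F$ and a member $h(x)=a^{\mathrm T}x-\beta$, let $p$ and $q$ denote the norms of the components of $a$ parallel and orthogonal to $F$. If $p>0$, then $F':=F\cap\{h=0\}$ is a flat of dimension one less. If $p=0$, then $h$ has a constant value $h(F)$ on $F$.

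**Lemma 4** (conditions on the radii). *Let $\tau>0$, and let a number $r_F\in[0,\rho]$ be assigned to each flat. Suppose that, for every flat $F$ and every $h\in\mathcal H$ not vanishing identically on $F$,*
$$r_{F'}^2\ge r_F^2+\frac{(\tau+qr_F)^2}{p^2}\qquad\text{if }p>0, \tag{6}$$
$$|h(F)|\ge\tau+qr_F\qquad\text{if }p=0. \tag{7}$$
*Then $\mathcal H$ has a monotone rounding with tolerance $\tau$ and radius $\rho$.*

**Proof.** Since $\mathbb R^n$ is a flat, Lemma 3 applies to the family of flats. It remains to verify (R3).

Let $F=F(x)$ and $z=T(x)$. The vector $x-z$ is orthogonal to $F$ and has norm at most $r_F$, so $|h(x)-h(z)|\le qr_F$. If $h$ vanishes on $F$, then $h(z)=0$. Otherwise it suffices to show that $|h(z)|\ge\tau+qr_F$.

For $p=0$ this is (7). For $p>0$, Pythagoras' theorem gives
$$\operatorname{dist}(x,F')^2=\|x-z\|^2+h(z)^2/p^2 .$$
As $F$ is a maximizer, it follows that $h(z)^2/p^2\ge r_{F'}^2-r_F^2$. Now apply (6). □

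**Proposition 5** (existence). *For every $\rho>0$, the family $\mathcal H$ has a monotone rounding with radius $\rho$ and some tolerance $\tau>0$.*

**Proof.** Start with $\tau=1$ and $r_{\mathbb R^n}=0$. Choose the other radii in order of increasing codimension, large enough for the finitely many conditions (6) to hold. These conditions are preserved when $\tau$ and all radii are multiplied by the same positive factor. A small enough factor also yields (7) and $r_F\le\rho$. □

### 2.2. Integer data

To reach the tolerance (4), the radius of a flat must reflect its arithmetic as well as its dimension. We obtain the radii from an extremal problem.

For $k\ge1$ and $0<d\le\Delta^k$, let $R_k(d)$ be the largest value of $\|u\|$ over all $u,v_1,\dots,v_k\in\mathbb R^k$ satisfying
$$|\det(v_1,\dots,v_k)|\ge d,\qquad \|v_i\|\le\Delta,\qquad |v_i^{\mathrm T}u|\le1\quad(i=1,\dots,k). \tag{8}$$
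This feasible set is non-empty and compact. The function $R_k$ is positive and non-increasing. We also put $R_0(d):=0$ for $0<d\le 1$, and
$$K_0:=1,\qquad K_k:=\sqrt{k+1}\,(1+1/k)^{k/2}\Delta^k\quad(k\ge1).$$
The sequence $\{K_k\}$ is increasing, and $\tau_n(\Delta)=1/K_n$.

**Lemma 6** (the extremal radii). *Let $k\ge0$ and $0<d\le\Delta^k$.*

(a) *We have $d\,(1+\Delta R_k(d))\le K_k$.*

(b) *If $p>0$, $q\ge0$ and $p^2+q^2\le\Delta^2$, then*
$$R_{k+1}(dp)^2\ge R_k(d)^2+\frac{(1+qR_k(d))^2}{p^2}.$$

**Proof.** For $k=0$, part (a) is immediate, and (b) follows by taking $v_1=p$ and $u=1/p$. Let $k\ge1$, and let $u,v_1,\dots,v_k$ attain $R_k(d)$.

(a) Put $v_0:=\Delta u/\|u\|$ and write $v_0=\sum_{i=1}^k\lambda_iv_i$. Then
$$\Delta\|u\|=v_0^{\mathrm T}u\le\sum_{i=1}^k|\lambda_i|.$$
Let $M:=(v_0,\dots,v_k)$, and let $D_i$ be the absolute value of the minor of $M$ that omits $v_i$. We have $D_0\ge d$, and Cramer's rule gives $|\lambda_i|=D_i/D_0$. Therefore
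$$d\,(1+\Delta\|u\|)\le\sum_{i=0}^kD_i\le\sqrt{(k+1)\det(MM^{\mathrm T})}\le\sqrt{k+1}\left(\frac{\operatorname{tr}MM^{\mathrm T}}{k}\right)^{k/2}\le K_k. \tag{9}$$
The second inequality uses the Cauchy–Schwarz inequality and the Cauchy–Binet formula. The third is the arithmetic–geometric mean inequality for the eigenvalues of $MM^{\mathrm T}$.

(b) In $\mathbb R^{k+1}$, take the vectors $(v_1,0),\dots,(v_k,0)$ together with
$$v_{k+1}:=\Big(-q\frac{u}{\|u\|},\,p\Big),\qquad u':=\Big(u,\,\frac{1+q\|u\|}{p}\Big).$$
Then $\|v_{k+1}\|\le\Delta$ and $v_{k+1}^{\mathrm T}u'=1$, and the determinant has modulus at least $dp$. So $u'$ is feasible in the problem defining $R_{k+1}(dp)$. □

**Theorem 7** (rounding for integer data). *Suppose that every member $a^{\mathrm T}x-\beta$ of $\mathcal H$ has $(a,\beta)\in\mathbb Z^{n+1}$ and $\|a\|\le\Delta$. Then $\mathcal H$ has a monotone rounding with tolerance $\tau_n(\Delta)$ and radius $1/\Delta$.*

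**Proof.** The determinant of a lattice is taken within its linear span, and that of $\{0\}$ is $1$. Every sublattice of $\mathbb Z^n$ has determinant at least $1$, because the Gram determinant of a basis is a positive integer.

For a flat $F$ of codimension $k$, define
$$\Lambda_F:=\{a\in\mathbb Z^n : z\mapsto a^{\mathrm T}z\text{ is constant on }F,\text{ with an integer value}\}.$$
This lattice is orthogonal to $F$. It contains the gradients of the members of $\mathcal H$ that define $F$, so it has rank $k$. By Hadamard's inequality, its determinant $d_F$ satisfies $1\le d_F\le\Delta^k$. Set
$$\tau:=1/K_n,\qquad r_F:=\tau R_k(d_F).$$
Lemma 6(a) gives
$$\tau+\Delta r_F\le\frac{\tau K_k}{d_F}\le\frac1{d_F}. \tag{10}$$
In particular, $r_F\le1/\Delta$. We now check the conditions of Lemma 4 for $h(x)=a^{\mathrm T}x-\beta$.

Suppose that $p>0$. The lattice $\Lambda_F+\mathbb Za$ has rank $k+1$ and determinant $d_Fp$, and it is contained in $\Lambda_{F'}$. Hence $d_{F'}\le d_Fp$, and so $r_{F'}\ge\tau R_{k+1}(d_Fp)$. Lemma 6(b) now gives (6).

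Suppose that $p=0$ and $h(F)\ne0$. Then $\Lambda_F+\mathbb Za$ is a sublattice of $\mathbb Z^n$ of rank $k$. Its determinant is at least $1$, so the index $N$ of $\Lambda_F$ in it is at most $d_F$. Since $Na\in\Lambda_F$, the number $Nh(F)$ is a non-zero integer. Thus $|h(F)|\ge1/d_F$, and (10) gives (7). □

### 2.3. Network data

**Theorem 8** (rounding for network data). *Suppose that $n\ge2$ and that every member of $\mathcal H$ has the form $x_i-x_j-\beta$ with $\beta\in\mathbb Z$. Let $T(x)$ be a point of $\mathbb Z^n+\mathbb R\mathbf 1$ nearest to $x$, with ties resolved by a fixed ordering of the lines that make up this set. Then $T$ is a monotone rounding with tolerance $1/n$ and radius $\sqrt n/2$.*

**Proof.** Let $z=T(x)$ and $w=x-z$. Then $\mathbf 1^{\mathrm T}w=0$. The points $z\pm(e_i-\mathbf 1/n)$ belong to $\mathbb Z^n+\mathbb R\mathbf 1$, so they are no closer to $x$ than $z$ is. This gives $2|w_i|\le1-1/n$ for each $i$.

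In particular, $\|w\|\le\sqrt n/2$. Lemma 3, applied to the lines with all radii equal to $\sqrt n/2$, yields (R1) and (R2). Finally, $h(z)$ is an integer and
$$|h(x)-h(z)|=|w_i-w_j|\le1-1/n,$$
which gives (R3). □

**Remark 9** (*relations*). The construction in Lemmas 3 and 4 and Proposition 5 is an affine version of the convex function used in $N$-body scattering theory by Graf [9]; see also Dereziński [6]. Lovász [14] and Frank and Tardos [7] use Diophantine approximation to round a single vector consistently with all small integer inequalities. We need, in addition, the relation (R1)–(R2) between the roundings of different vectors. The contribution of Theorem 7 is a choice of radii that secures this relation with an asymptotically optimal tolerance. Apart from ties, the map in Theorem 8 is the nearest-point map of the lattice $A_{n-1}^*$, which can be evaluated in polynomial time [5, Chapter 20].

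## 3. Ergodic convergence under non-vanishing errors

Primal recovery by averaging goes back to Shor [19]. For exact subproblem solutions it was developed by Sherali and Choi [18], Larsson et al. [12], and Anstreicher and Wolsey [1]. Vanishing errors were admitted in [13].

For persistent errors, the bounds known to us contain a term of the order of the error. This holds for objective values in Kiwiel [11] and Nedić and Bertsekas [15], and for averaged solutions in Young [22] and Simonetto and Jamali-Rad [20]. A constant step length $\alpha$ similarly leaves a term of order $\alpha$ in the bounds of Nedić and Ozdaglar [16]. Such a term remains in those of Supittayapornpong et al. [21] for locally polyhedral duals with a unique optimum. The bounds below contain neither term.

At a sharp minimum, small additive perturbations of the subgradients are known to be harmless for the objective values [3,15]. That error model differs from ours, in which $g(y^t)$ may be far from every subgradient at $x^t$.

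The closest precedent for our thresholds is ε-complementary slackness, as used by Bertsekas [2] and Goldberg and Tarjan [8]. With integer costs, a feasible flow satisfying that condition for some $\varepsilon<1/n$ is optimal. The argument concerns a single price vector, whereas the terms of (3) are computed at different points. The next example shows that this difference matters.

**Example 10** (*errors can accumulate around a cycle*). Let $X=\mathbb R^2$ and $S=\{e_1,\dots,e_4\}$. For a positive integer $\sigma$, let $\ell_i=\mathscr L(\cdot,e_i)$ be given by
$$\ell_1=x_1,\qquad \ell_2=-x_1,\qquad \ell_3=\sigma x_1-x_2,\qquad \ell_4=-\ell_3-1 .$$
The equation $g(y)=0$ forces $y_1=y_2$ and $y_3=y_4$, and $Y^*=\{(\frac12,\frac12,0,0)\}$.

Let $\varepsilon<1/2$. Since $f\ge0$ and $\ell_3+\ell_4=-1$, the solutions $e_3$ and $e_4$ are never ε-optimal at the same point. Hence any mixture $y$ of solutions that are ε-optimal at one point is optimal as soon as $g(y)=0$.

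Now take $x^0=0$ and $\alpha_t=1/(N\sigma^3)$, for any positive integer $N$. Use $e_3,e_1,e_4,e_2$ for $N,N\sigma^2,N,N\sigma^2$ iterations, respectively, and repeat. The iterates are periodic, with $|x_1|\le2/\sigma$. Put $\delta:=(\sigma^2+1)/\sigma^3\le2/\sigma$. During the four phases, $\ell_3$ moves from $0$ to $-\delta$, then to $-1-\delta$, then to $-1$, and back to $0$.

Thus $f(x^t)\le2/\sigma$ and $\mathscr L(x^t,y^t)\ge-2/\sigma$, so every $y^t$ is $(4/\sigma)$-optimal. Nevertheless, $\hat y^t_4\to1/(2\sigma^2+2)>0$.

### 3.1. Preliminaries

In Sections 3.1 and 3.2, the iterates are generated by (2), with $y^t\in S$ locally $\varepsilon_t$-optimal at $x^t$ and $\varepsilon_t\ge0$. We let $T$ be a monotone rounding for the family $\mathcal H$ of Section 1, with tolerance $\tau$ and radius $\rho$, and put
$$z^t:=T(x^t).$$
Our condition on the errors and steps is
$$\varepsilon_t+\Delta\|x^{t+1}-x^t\|<\tau. \tag{11}$$
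Since projections are non-expansive, it holds if $\varepsilon_t+\alpha_t\Delta\|g(y^t)+\nu^t\|<\tau$.

**Lemma 11** (the rounded iteration is exact). *We have $z^t\in X$ for every $t$. If* (11) *holds in iteration $t$, then*
$$y^t\in Y(z^{t+1}),\qquad \frac{x^t-x^{t+1}}{\alpha_t}\in g(y^t)+N_X(z^{t+1}). \tag{12}$$
*Consequently, for every $u\in X$,*
$$\alpha_t\big[f(z^{t+1})-\mathscr L(u,y^t)\big]\le(x^t-x^{t+1})^{\mathrm T}(z^{t+1}-u). \tag{13}$$

**Proof.** The first claim follows by applying (5) to the constraints of $X$.

Let $h=\mathscr L(\cdot,y')-\mathscr L(\cdot,y^t)$ with $y'\in\mathcal N(y^t)$. Then $h(x^t)\le\varepsilon_t$, so (11) gives $h(x^{t+1})<\tau$. By (5), $h(z^{t+1})\le0$. As the neighbourhood is exact, $y^t\in Y(z^{t+1})$.

Next, let $h$ be a constraint of $X$ that is active at $x^t$ or at $x^{t+1}$. Then $|h(x^{t+1})|<\tau$, so (5) shows that $h$ is active at $z^{t+1}$. The normal cone of a polyhedron is generated by the gradients of its active constraints. Therefore
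$$N_X(x^t)+N_X(x^{t+1})\subseteq N_X(z^{t+1}).$$
By (2),
$$\frac{x^t-x^{t+1}}{\alpha_t}=g(y^t)+\nu^t+\frac{x^{t+1/2}-x^{t+1}}{\alpha_t},$$
and the last term lies in $N_X(x^{t+1})$. This proves (12).

Finally, $f(z^{t+1})-\mathscr L(u,y^t)=g(y^t)^{\mathrm T}(z^{t+1}-u)$. Adding an element of $N_X(z^{t+1})$ to $g(y^t)$ cannot decrease this inner product, and (13) follows. □

### 3.2. Main results

**Theorem 12** (descent, and a gap bound without an error term). *Suppose that* (11) *holds for all $t$. Then $f(z^{t+1})<f(z^t)$ whenever $z^{t+1}\ne z^t$. Moreover, for all $t\ge1$ and $u\in X$,*
$$f(z^t)-\mathscr L(u,\hat y^t)\le\frac{\|x^0-u\|^2-\|x^t-u\|^2+\rho^2}{2A_t}. \tag{14}$$

**Proof.** Take $u=z^t$ in (13), and use $\mathscr L(z^t,y^t)\le f(z^t)$. This gives
$$\alpha_t\big[f(z^{t+1})-f(z^t)\big]\le-(x^{t+1}-x^t)^{\mathrm T}(z^{t+1}-z^t).$$
The first claim now follows from (R2).

Fix $u\in X$, and put $W(x):=V(x)-u^{\mathrm T}x+\frac12\|u\|^2$. By (R1), we have $T(x)-u\in\partial W(x)$ and
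$$\|x-u\|^2\le2W(x)\le\|x-u\|^2+\rho^2.$$
The subgradient inequality at $x^{s+1}$, together with (13), gives
$$W(x^s)-W(x^{s+1})\ge(z^{s+1}-u)^{\mathrm T}(x^s-x^{s+1})\ge\alpha_s\big[f(z^{s+1})-\mathscr L(u,y^s)\big].$$
Sum over $s<t$. Since $f(z^{s+1})\ge f(z^t)$ and $\mathscr L(u,\cdot)$ is affine, we obtain (14). □

**Theorem 13** (exact convergence to the set of saddle-points). *Suppose that* (11) *holds for all large $t$ and that $A_t\to\infty$. Then there is a point $x^\infty\in X^*$ such that, for all large $t$,*
$$z^t=x^\infty,\qquad \|x^t-x^\infty\|\le\rho,\qquad y^t\in Y(x^\infty).$$
*Furthermore, $\operatorname{dist}(\hat y^t,Y^*)=O(1/A_t)$.*

**Proof.** Discarding finitely many iterations changes $\hat y^t$ by $O(1/A_t)$. We may therefore assume that (11) always holds.

For $u\in X^*$ we have $\mathscr L(u,\hat y^t)\le v^*\le f(z^t)$. Hence (14) shows that $\{x^t\}$ is bounded and that $f(z^t)\to v^*$. By (R1), the sequence $\{z^t\}$ is bounded too, so it has an accumulation point $x^*\in X^*$. Choose $t_0$ such that $z:=z^{t_0}$ satisfies $\Delta\|z-x^*\|<\tau$.

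We claim that $z\in X^*$. By (R3), no $h\in\mathcal H$ has $0<|h(z)|<\tau$. Thus $h(x^*)\le0$ implies $h(z)\le0$, and $h(x^*)=0$ implies $h(z)=0$. For small $\delta>0$, the point
$$w:=x^*+\delta(x^*-z)$$
therefore satisfies $h(w)\le0$ whenever $h(x^*)\le0$. It follows that $w\in X$. It also follows that any $y\in S\cap Y(x^*)$ belongs to both $Y(z)$ and $Y(w)$. So $f$ agrees with the affine function $\mathscr L(\cdot,y)$ at $z$, $x^*$ and $w$, and
$$v^*\le f(w)=v^*+\delta\,(v^*-f(z)).$$
This proves the claim.

By Theorem 12, the sequence $\{z^t\}$ cannot leave an optimal point. Thus $z^t=z=:x^\infty$ for $t\ge t_0$. The assertions about $x^t$ and $y^t$ follow from (R1) and (12).

For $t>t_0$, let $\bar y^t$ be the weighted average of $y^{t_0},\dots,y^{t-1}$. Then $\bar y^t\in Y(x^\infty)$. Averaging the inclusion in (12) gives
$$\operatorname{dist}\big(-g(\bar y^t),N_X(x^\infty)\big)\le\frac{\|x^{t_0}-x^t\|}{A_t-A_{t_0}}\le\frac{2\rho}{A_t-A_{t_0}}.$$
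Since $x^\infty\in X^*$, the inequalities (SP) show that
$$Y^*=\{y\in Y(x^\infty):-g(y)\in N_X(x^\infty)\}.$$
This set is given by a finite, consistent system of linear inequalities. By Hoffman's theorem [10], the distance to the solution set of such a system is at most a constant times the largest violation. Hence $\operatorname{dist}(\bar y^t,Y^*)=O(1/A_t)$. Since $\|\hat y^t-\bar y^t\|=O(1/A_t)$, the result follows. □

**Corollary 14** (admissible errors). *Let $\tau$ be any tolerance supplied by Proposition 5. If the problem is Δ-integral, one may instead take $\tau=\tau_n(\Delta)$, and if it is of network type, $\tau=1/n$. Suppose that $A_t\to\infty$ and that $\|g(y^t)+\nu^t\|\le G$ for all $t$.*

(a) *If $\limsup_t(\varepsilon_t+\alpha_t\Delta G)<\tau$, then $\operatorname{dist}(\hat y^t,Y^*)=O(1/A_t)$.*

(b) *If $\varepsilon_t\to0$ and $\alpha_t\to0$, then in addition $\{x^t\}$ converges to a point of $X^*$.*

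**Proof.** Part (a) combines Theorem 13 with Proposition 5 and Theorems 7 and 8.

In (b), condition (11) eventually holds for every positive tolerance. By Proposition 5 and Theorem 13, for every $\rho>0$ a tail of $\{x^t\}$ lies in a ball of radius $\rho$ centred in $X^*$. The sequence is therefore Cauchy, and its limit lies in the closed set $X^*$. □

**Example 1** (*continued*). Consider the network flow problem with $b$ integer, and use the rounding of Theorem 8. Since $f$ is bounded below, $\mathbf 1^{\mathrm T}b=0$. Hence $f$ takes integer values on $\mathbb Z^n+\mathbb R\mathbf 1$.

Suppose that $\varepsilon_t+\sqrt2\,\alpha_t\|g(y^t)\|<1/n$ for all $t$, and that $A_t\to\infty$. By Theorem 13, $v^*$ is an integer. It then follows from (14) that the rounded prices $z^t$ are exactly optimal as soon as
$$2A_t>\operatorname{dist}(x^0,X^*)^2+n/4 .$$

**Remark 15** (*relations*). The inclusion (12) is an implicit step, of the kind taken by proximal methods with a non-quadratic kernel. Once it is available, the summation in Theorem 12 follows the pattern of Chen and Teboulle [4]. Finite termination parallels that of the classical proximal point method on linear programs [17]. For the present class of problems, Corollary 14(b) removes the conditions $\sum\alpha_t^2<\infty$ and $\sum\alpha_t\varepsilon_t<\infty$, as asked for in [13, Section 4].

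### 3.3. Sharpness of the tolerances

Call $\varepsilon\ge0$ *safe* for a class of problems if $\operatorname{dist}(\hat y^t,Y^*)\to0$ in every run of (2) on a problem of the class in which

- each $y^t\in S$ is ε-optimal at $x^t$,
- $\{\nu^t\}$ is bounded, and
- $\alpha_t\to0$ and $A_t\to\infty$.

The *threshold* of the class is the supremum of its safe values.

**Lemma 16** (an obstruction). *Let $a_1,\dots,a_m\in\mathbb Z^n$ have norm at most $\Delta$. Suppose that their linear relations are the multiples of a single vector $k$, whose entries are positive integers with greatest common divisor $1$. Put $K:=\sum_jk_j$.*

*Then there is a Δ-integral problem for which no $\varepsilon>1/K$ is safe. If each $a_j$ is a difference of two unit vectors, the problem is of network type.*

**Proof.** Choose $c\in\mathbb Z^m$ with $c^{\mathrm T}k=-1$. Let $X=\mathbb R^n$ and $S=\{0,1\}^m$, let neighbours differ in one coordinate, and put
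$$\mathscr L(x,y):=\sum_j(c_j+a_j^{\mathrm T}x)\,y_j .$$
The members of $\mathcal H$ are the functions $\pm(c_j+a_j^{\mathrm T}x)$, so the problem has the stated type.

The vector $c+\mathbf 1/K$ is orthogonal to $k$. Hence there is an $\bar x$ with $c_j+a_j^{\mathrm T}\bar x=-1/K$ for all $j$, and $(\bar x,0)$ is a saddle-point. For $y\in Y$, the value $\inf_x\mathscr L(x,y)$ is finite only if $y=\lambda k$ with $\lambda\ge0$, and it then equals $-\lambda$. Thus $Y^*=\{0\}$.

Let $\varepsilon>1/K$. By continuity, every $e_j$ is ε-optimal throughout some neighbourhood of $\bar x$. Start at $x^0=\bar x$, and take step lengths $\alpha_t\le\bar\alpha$ with $\alpha_t\to0$ and $A_t\to\infty$. Put
$$w^t:=\sum_{s<t}\alpha_s\,(y^s-k/K).$$
In iteration $t$, choose $y^t=e_j$ for an index $j$ with $w^t_j\le0$. Such an index exists because $\mathbf 1^{\mathrm T}w^t=0$.

Only the chosen coordinate of $w^t$ can increase, and it increases by at most $\bar\alpha$. All coordinates therefore stay at most $\bar\alpha$, and $\sum_j|w_j^t|\le2m\bar\alpha$. Moreover,
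$$x^t=\bar x-\sum_jw^t_ja_j,\qquad \hat y^t=\frac kK+\frac{w^t}{A_t}.$$
If $\bar\alpha$ is small enough, every $y^t$ is ε-optimal at $x^t$. Yet $\hat y^t\to k/K\notin Y^*$. □

**Theorem 17** (the thresholds).

(a) *Let $\varepsilon^*(n,\Delta)$ be the threshold of the class of Δ-integral problems with $X\subseteq\mathbb R^n$. Then $\varepsilon^*(n,\Delta)\ge\tau_n(\Delta)$, and for each fixed $n\ge1$,*
$$\lim_{\Delta\to\infty}\Delta^n\,\varepsilon^*(n,\Delta)=\frac{n^{n/2}}{(n+1)^{(n+1)/2}} .$$

(b) *For each $n\ge2$, the threshold of the class of problems of network type is $1/n$.*

**Proof.** Both lower bounds follow from Corollary 14(a).

For the upper bound in (b), apply Lemma 16 to the arcs of a directed cycle on $n$ nodes. Here $k=\mathbf 1$ and $K=n$.

For the upper bound in (a), we approximate a regular simplex by integer vectors whose maximal minors have no common divisor. For an $n\times(n+1)$ matrix $M$, let $D(M)$ be the sum of the absolute values of its maximal minors. Call $M$ *balanced* if its kernel is spanned by a vector with positive entries. This is an open condition. By Cramer's rule, the kernel is then spanned by the vector of absolute maximal minors.

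Let the columns of $M_0$ be the vertices of a regular simplex inscribed in the unit sphere. Then $M_0$ is balanced, its maximal minors have equal modulus, and $M_0M_0^{\mathrm T}=\frac{n+1}nI$. The Cauchy–Binet formula gives
$$D(M_0)=\kappa_n:=(n+1)^{(n+1)/2}n^{-n/2}.$$

Fix $\kappa\in(0,\kappa_n)$. By continuity, there is a balanced rational matrix $M$ with columns of norm less than $1$ and with $D(M)>\kappa$. Choose a positive integer $N$ such that $NM$ is integer. Write its Smith normal form as
$$NM=U\,[\,C\ \ 0\,]\,U',$$
where $C$ is diagonal of order $n$, and $U$ and $U'$ are unimodular. Define the integer matrix
$$M_\Delta:=U\Big(\lfloor\Delta/N\rfloor\,[\,C\ \ 0\,]+[\,0\ \ I\,]\Big)U'.$$

The last $n$ columns of the middle factor form a triangular matrix with unit diagonal. Hence $M_\Delta$ has an integer right inverse. By the Cauchy–Binet formula, its maximal minors have greatest common divisor $1$.

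We also have $M_\Delta/\Delta\to M$ as $\Delta\to\infty$. For all large $\Delta$, therefore, $M_\Delta$ is balanced, its columns have norm at most $\Delta$, and $D(M_\Delta)>\kappa\Delta^n$. Lemma 16 applies to these columns with $K=D(M_\Delta)$, and gives
$$\Delta^n\varepsilon^*(n,\Delta)\le1/\kappa .$$
Letting $\kappa$ increase to $\kappa_n$ completes the proof. □

**Remark 18** (*on the assumptions*). For fixed $\Delta>1$, the tolerance (4) is exponentially small in $n$. Exponential decay is unavoidable already for $\Delta=\sqrt5$. Indeed, the vectors
$$2e_1,\quad 2e_2-e_1,\quad\dots,\quad 2e_n-e_{n-1},\quad -e_n$$
satisfy the hypotheses of Lemma 16 with $K=2^{n+1}-1$.

The requirement $y^t\in S$ cannot be dropped. In the problem of Lemma 16, the point $\delta k$ belongs to $Y$ for small $\delta>0$. It is δ-optimal at $\bar x$ and has $g(\delta k)=0$. A method allowed to use it could stall there, however small the permitted error.

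Linearity in $x$ cannot be dropped either. Take $X=\mathbb R$, $S=\{0,1\}$ and $\mathscr L(x,y)=yx^2-(1-y)x$, so that $Y^*=\{1\}$. Fix $\delta>0$, and choose $y^t=1$ exactly when $x^t>\delta$. For vanishing step lengths with a divergent sum, $x^t\to\delta$, and the errors are at most $\delta+\delta^2+o(1)$. The averaged subgradients tend to zero, which forces $\hat y^t\to1/(1+2\delta)\ne1$.

## 4. Further research

Theorem 17 concerns the worst problem in a class. For an individual problem, Example 10 shows that the threshold can lie far below the value suggested by examining one multiplier vector at a time. We do not know how to compute this threshold, or how large it typically is.

Networks have a much larger tolerance than (4) guarantees, and their rounding is easy to evaluate. The rounding of Theorem 7 involves a search over flats, and we make no claim that it can be evaluated efficiently. It would be useful to identify other relaxations with both a large tolerance and a simple rounding. Totally unimodular constraint matrices are the natural next case.
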